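# Accelerating the Euler Discretization of Finite-Time Convergent Gradient Flows by the Time Grid Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $q$-rescaled gradient flow can reach a minimizer in finite time, yet on smooth convex functions the known guarantees for its forward Euler discretization are no better than $O(1/N)$ after $N$ steps. We show that a time grid chosen in advance breaks this barrier. For every $q\in[2,\infty]$ we construct a grid on which the last iterate has objective gap and gradient norm $O(N^{-16/15})$, uniformly in the dimension. For $q=\infty$ the scheme is normalized gradient descent with predetermined step lengths: it uses no momentum, no gradient magnitudes and no smoothness constant. We prove that non-increasing step lengths cannot achieve this. For smooth convex gradient dominated functions with condition number $\kappa$, we obtain the complexity $O(\kappa^{15/16}\ln\frac1\epsilon)$, on a grid whose total duration is finite whenever $q>2$.

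## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a differentiable function to be minimized. The *$q$-rescaled gradient flow* ($q$-RGF) [1] is

$$\dot x=F_q(x)\triangleq-\frac{\nabla f(x)}{\|\nabla f(x)\|^{\frac{q-2}{q-1}}},\tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. It is the gradient flow for $q=2$ and the normalized gradient flow [2] for $q=\infty$. If $f$ is gradient dominated of order $p<q$, it converges in finite time [3].

Zhang, Benosman and Romero [4] studied the forward Euler discretization

$$x_{k+1}=x_k+\eta_kF_q(x_k)\tag{2}$$

with constant $\eta_k$. They observed acceleration in experiments. Their linear rate, however, is proved for $q=p$, outside the finite-time regime, and for $p=2$ it is the rate of ordinary gradient descent. A flow that stops in finite time need not be well served by a uniform grid. This suggests the question: *can the Euler discretization of a finite-time convergent flow be accelerated just by choosing the grid $(\eta_k)$ in advance?*

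### 1.1 Contribution

We answer the question affirmatively for convex functions and all $q\in[2,\infty]$.

- Theorem 2 gives an explicit grid with last-iterate rate $O(N^{-16/15})$ for Lipschitz gradients, and $O(N^{-16\nu/15})$ for $\nu$-Hölder gradients. For $q=\infty$, one grid serves all smoothness constants and all $\nu$.
- Theorem 1 shows that for $q=\infty$ non-increasing grids are limited to the order $1/N$. These include constant steps and the usual decay schedules.
- Section 5 treats gradient dominated functions, and removes the need to know the horizon and the initial distance.

The proof combines a bound on the last gradient, valid for arbitrary stepsizes, with a Cantor-type partition generated by two Möbius maps. We do not claim that $16/15$ is the best exponent. Our constants are large, so the result is asymptotic.

### 1.2 Related Work

Normalized gradient descent with constant step length has best-iterate rate $O(N^{-(1+\nu)/2})$ on convex functions with $\nu$-Hölder gradient [5, 6]. Takezawa and Gorbunov [7] recently treated the last iterate, removing a logarithmic overhead by means of linearly decreasing steps. To our knowledge, no faster order was known for any predetermined step lengths. Theorem 2 improves this order for $\nu>15/17$, and in particular for Lipschitz gradients.

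For $q=2$, acceleration by stepsizes is well understood. The silver schedule of Altschuler and Parrilo [8] attains the exponent $\log_2(1+\sqrt2)\approx1.27$, and Grimmer, Shu and Wang [9] developed a general theory of composing such schedules. Lower bounds [10, 11, 12] show that this exponent is optimal for deterministic predetermined stepsizes. Adaptive and random stepsizes can exceed it [13], and acceleration with unknown smoothness constants is studied in [14]. We do not claim to improve those rates. In those works the multiplier of the gradient is a design variable. In (2) with $q>2$ it is dictated by $f$ and can be arbitrarily large.

Our induction hypothesis (6) has the shape of the s-composable inequality of [9], with an added error term. Testing such an inequality at an earlier iterate is a device from the last-iterate analysis of subgradient methods [15, 16]. The example in Theorem 1 adapts the chained Huber constructions of [10, 11].

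## 2 Preliminaries: Euler Steps as Gradient Steps

Fix $q\in[2,\infty]$. For $q=\infty$ we read $\frac1{q-1}=0$ and $\frac{q-2}{q-1}=1$. A *grid* is a sequence of numbers $\eta_k\ge0$ fixed before the run.

**Assumption 1 (Convexity and Hölder Smoothness).** The function $f$ is convex and has a minimizer $x^\star$, with value $f^\star$. For some $L>0$ and $\nu\in(0,1]$,

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu\qquad\text{for all }x,y.$$

Write $g_k=\nabla f(x_k)$. Then (2) reads $x_{k+1}=x_k-h_kg_k$, with *effective stepsize* and *step length*

$$h_k=\eta_k\|g_k\|^{-\frac{q-2}{q-1}},\qquad \ell_k=h_k\|g_k\|=\eta_k\|g_k\|^{\frac1{q-1}}.\tag{3}$$

If $g_k=0$, the iterate stays where it is, and we set $h_k=\ell_k=0$. Convexity gives, for every $z$,

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2h_k\big(f(x_k)-f(z)\big)+\ell_k^2.\tag{4}$$

**Remark 1.** By (3), an upper bound on $\|g_k\|$ bounds $\ell_k$ from above and $h_k$ from below. For $q>2$ it gives no upper bound on $h_k$. We therefore need estimates that only improve when effective stepsizes grow and step lengths shrink.

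## 3 Analysis of the Euler Discretization on a General Grid

### 3.1 Non-Increasing Grids

**Theorem 1 (Lower Bound).** Let $q=\infty$, $L,R>0$ and $R\ge\eta_0\ge\dots\ge\eta_{N-1}\ge0$. There are a function $f$ on $\mathbb R^{N+2}$ satisfying Assumption 1 with $\nu=1$ and a point $x_0$ with $\|x_0-x^\star\|\le R$ such that

$$\min_{k\le N}f(x_k)-f^\star\ge\frac{LR^2}{80N}.$$

*Proof.* By scaling, take $L=R=1$. Put

$$\gamma=\frac1{16N},\qquad c_j=\sqrt{(\eta_j^2-16\gamma^2)_+/2},\qquad c_{-1}=c_0,\qquad d_j=c_{j-1}-c_j\ge0.$$

With $H_c(t)=\int_0^t\min\{s_+,c\}\,ds$, define

$$f(z,y_0,\dots,y_N)=H_\gamma(z)+\frac14\sum_{j=0}^{N-1}H_{c_j}(y_j-y_{j+1}-d_j).$$

This function is convex and nonnegative, and it vanishes at the origin. Its gradient is $1$-Lipschitz because the difference operator has norm at most $2$. Start at $z=\frac12$, $y=(c_0,0,\dots,0)$, a point of norm less than $1$.

We claim that after $k\le N$ steps,

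$$z\ge\tfrac12-4\gamma k\ge\tfrac14,\qquad y=(d_0,\dots,d_{k-1},c_{k-1},0,\dots,0).$$

At such a point with $k<N$, the argument of $H_{c_j}$ is $c_k$ for $j=k$ and is nonpositive otherwise. Hence $g_k=\big(\gamma,\frac{c_k}4(e_k-e_{k+1})\big)$ and $\|g_k\|=\max\{\eta_k/4,\gamma\}$. Thus $h_k\le4$, with equality when $c_k>0$, and the claim follows by induction. Consequently $f(x_k)\ge H_\gamma(\frac14)\ge\frac{7}{512N}>\frac1{80N}$. ∎

### 3.2 A Bound on the Last Gradient

The next lemma has the monotonicity requested in Remark 1. Smoothness enters only through an auxiliary step, which the algorithm does not take.

**Lemma 1 (Last Gradient).** Let $f$ be convex and differentiable with minimizer $x^\star$. Let $x_{k+1}=x_k-h_kg_k$ with arbitrary $h_k\ge0$, and let $\ell_k=h_k\|g_k\|$. Suppose that $\sigma>0$ and that $y=x_m-\sigma g_m$ satisfies

$$f(y)\le f(x_m)-\tfrac{31}{32}\sigma\|g_m\|^2.\tag{5}$$

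With $T_k=\sigma+\sum_{j=k}^{m-1}h_j$, we have

$$\frac{15}{16}\|g_m\|^2\le\frac{\|x_0-x^\star\|^2}{T_0^2}+\sum_{k<m}\frac{\ell_k^2}{T_{k+1}^2}.$$

*Proof.* Define

$$E_k=T_k^2\Big(\sum_{j=k}^{m-1}\frac{\ell_j^2}{T_{j+1}^2}-\frac{15}{16}\|g_m\|^2\Big).$$

We show by backward induction on $k$ that

$$\|y-z\|^2+2T_k\big(f(y)-f(z)\big)\le\|x_k-z\|^2+E_k\qquad\text{for all }z.\tag{6}$$

For $k=m$, apply (4) to the step from $x_m$ to $y$ and add $2\sigma$ times (5).

Assume (6) at index $k+1$, and abbreviate

$$T=T_{k+1},\quad h=h_k,\quad e=E_{k+1}+\ell_k^2,\quad D=f(x_k)-f(y),\quad d=\|x_k-y\|.$$

Note that $E_k=(1+h/T)^2e$. The hypothesis and (4) give

$$\|y-z\|^2+2T_k\big(f(y)-f(z)\big)\le\|x_k-z\|^2+e-2hD.\tag{7}$$

Taking $z=y$ in (7) yields $d^2\ge2hD-e$. Taking $z=x_k$ in the hypothesis yields $2TD\ge d^2-e$, and in particular $2TD\ge-e$. Combining these three inequalities,

$$2TD\ge2hD-2e\ge-(2+h/T)\,e.$$

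Multiplying by $h/T$ gives $e-2hD\le(1+h/T)^2e=E_k$. So (7) implies (6) at index $k$.

Finally, (6) with $k=0$ and $z=x^\star$ gives $0\le\|x_0-x^\star\|^2+E_0$, which is the assertion. ∎

### 3.3 From Partitions to Grids

Take a partition $0=s_0<\dots<s_K=1$, with lengths $\Delta_k=s_{k+1}-s_k$, and a number $\tau>0$. Up to a common factor, the $\Delta_k$ will be lower bounds on the effective stepsizes. Define the *envelope* $\Gamma_0,\dots,\Gamma_K>0$ recursively by

$$\frac{15}{16}\Gamma_m^2=\frac1{(s_m+\tau)^2}+\sum_{k<m}\frac{\Delta_k^2\Gamma_k^2}{(s_m-s_{k+1}+\tau)^2}.\tag{8}$$

**Lemma 2 (Envelope).** Let Assumption 1 hold, let $\|x_0-x^\star\|\le R$ with $R>0$, and let $\tau\le1/32$. Run (2) on the grid

$$\eta_k=\frac{R\Delta_k\Gamma_k}{(G\Gamma_k)^{1/(q-1)}},\qquad G\triangleq32L(R\tau)^\nu.\tag{9}$$

Then $\|g_m\|\le G\Gamma_m$ for all $m\le K$. Moreover, $\sum_{k<K}\Delta_k^2\Gamma_k^2\le\Gamma_K^2-1$ and $\|x_K-x^\star\|\le R\Gamma_K$.

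*Proof.* Since $\frac{15}{16}(1+\tau)^2\le1$, equation (8) gives

$$\Gamma_m^2\ge1+\sum_{k<m}\Delta_k^2\Gamma_k^2.\tag{10}$$

Suppose $m$ is the first index with $\|g_m\|>G\Gamma_m$. No earlier gradient vanishes, so (3) gives

$$\ell_k\le R\Delta_k\Gamma_k,\qquad h_k\ge R\Delta_k/G\qquad(k<m).$$

Take $\sigma=R\tau/G$. Since $\|g_m\|>G$, the auxiliary step has length $t=\sigma\|g_m\|\ge R\tau$. Along this step the gradient differs from $g_m$ by at most

$$Lt^\nu\le L(R\tau)^{\nu-1}t=\|g_m\|/32,$$

so (5) holds. Also $T_k\ge\frac RG(s_m-s_k+\tau)$. Lemma 1 and (8) now give $\|g_m\|\le G\Gamma_m$, a contradiction.

Therefore $\ell_k\le R\Delta_k\Gamma_k$ for all $k<K$. The remaining claims follow from (10) and from (4) with $z=x^\star$. ∎

## 4 Convergence Rate Analysis

By Lemma 2, acceleration will follow from a partition with far fewer than $1/\tau$ intervals for which $\Gamma_K$ stays bounded.

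### 4.1 Construction of the Partition

Let $\lambda=9/8$. On $[0,\infty]$, consider

$$P_0(\xi)=\frac{\xi}{1+\lambda\xi},\qquad P_1(\xi)=\xi+\lambda,\qquad J=(1/\lambda,\lambda).$$

The images of $P_0$ and $P_1$ are $[0,1/\lambda]$ and $[\lambda,\infty]$, and $J$ lies between them. For a finite binary word $w=w_1\cdots w_j$, possibly empty, write

$$P_w(\xi)=P_{w_1}\circ\dots\circ P_{w_j}(\xi)=\frac{A\xi+B}{C\xi+D},\qquad A,B,C,D\ge0,\quad AD-BC=1.$$

Transfer everything to $[0,1]$ by $\pi(\xi)=\xi/(1+\xi)$. The *cell* of $w$ is $\pi(P_w[0,\infty])$, and the *gap* of $w$ is $\pi(P_wJ)$. Each cell is the disjoint union of the cell of $w0$, the gap of $w$, and the cell of $w1$.

Attach to $w$ the pair $(u,v)=(B+D,A+C)$. The cell of $w$ has length $1/(uv)$. The empty word has the pair $(1,1)$, and $w0$ and $w1$ have the pairs $(u,v+\lambda u)$ and $(u+\lambda v,v)$.

Fix $M\ge2$. Starting from the empty word, split every cell with $u+v\le M$ into its three parts. This terminates, since $u+v$ grows by more than $1$ in each generation. Then cut each unsplit cell into $\lceil M^2/(uv)\rceil$ equal *short intervals*, each of length at most $M^{-2}$. The gaps and short intervals form a partition $\mathcal P_M$ of $[0,1]$.

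**Lemma 3 (Size).** The partition $\mathcal P_M$ has $K\le4M^{15/8}$ intervals.

**Lemma 4 (Bounded Envelope).** For $\mathcal P_M$ and $\tau=65/M^2$, we have $\Gamma_K\le4/3$.

The proofs are in Appendices A and B.

**Remark 2.** For $\lambda=1$ the maps generate the classical Stern–Brocot tree, and taking $\lambda>1$ opens a gap at every node. An affinely self-similar Cantor set would not work here, because every scale near an endpoint would add a fixed amount to $\Gamma_K^2$. With our maps, the gap of the word $0^i$ has distance of order $1/i$ from the endpoint and length of order $1/i^2$, so these contributions are summable.

### 4.2 The Accelerated Rate

**Theorem 2 (Convergence Rate).** Let $q\in[2,\infty]$, $N\ge1$, $L,R>0$ and $\nu\in(0,1]$. There is a grid $\eta_0,\dots,\eta_{N-1}$ with the following property. In every dimension, for every $f$ satisfying Assumption 1 and every $x_0$ with $\|x_0-x^\star\|\le R$, the scheme (2) satisfies

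$$\|\nabla f(x_N)\|\le43L\Big(\frac{300R}{N^{16/15}}\Big)^{\nu},\qquad f(x_N)-f^\star\le60LR\Big(\frac{300R}{N^{16/15}}\Big)^{\nu}.$$

For $q=\infty$, the grid depends only on $N$ and $R$, and $\sum_k\eta_k^2\le R^2$.

*Proof.* Put $M=(N/4)^{8/15}$ and $\tau=65/M^2\le300N^{-16/15}$.

If $\tau>1/32$, take all $\eta_k=0$. Then $\|g_N\|\le LR^\nu\le32L(R\tau)^\nu$ and $f(x_N)-f^\star\le R\|g_N\|$, which suffices.

Otherwise $M\ge2$, and $\mathcal P_M$ has $K\le N$ intervals by Lemma 3. Use the grid (9), followed by $N-K$ zero steps. Lemmas 2 and 4 give

$$\|g_N\|\le\tfrac{128}3L(R\tau)^\nu,\qquad\|x_N-x^\star\|\le\tfrac43R.$$

Both bounds follow, since $f(x_N)-f^\star\le\|g_N\|\,\|x_N-x^\star\|$. For $q=\infty$, formula (9) is $\eta_k=R\Delta_k\Gamma_k$. It involves neither $L$ nor $\nu$, and $\sum_k\eta_k^2\le R^2(\Gamma_K^2-1)\le R^2$. ∎

**Remark 3.** For $q=\infty$ and $\nu=1$, Theorems 1 and 2 separate general grids from non-increasing ones by a factor of order $N^{1/15}$. Independence of $L$ is special to $q=\infty$. For finite $q$ and a fixed grid, the iterates on $f(x)=Lx^2/2$ tend to $x_0$ as $L\to0$, so for large $N$ no single grid satisfies Theorem 2 for all $L$.

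For $q=\infty$ the iterates are also unchanged when $f$ is replaced by $\varphi\circ f$ with $\varphi'>0$. The guarantee on $f$ therefore persists when only such a transform, possibly nonconvex, is available.

## 5 Extensions to Gradient Dominance and Unknown Parameters

### 5.1 Gradient Dominated Functions

As in [4], we match the order of gradient dominance to the order of smoothness.

**Assumption 2 (Gradient Dominance).** With $p=1+\nu$ and some $\mu>0$,

$$\tfrac{p-1}p\|\nabla f(x)\|^{\frac p{p-1}}\ge\mu^{\frac1{p-1}}\big(f(x)-f^\star\big)\qquad\text{for all }x.$$

**Theorem 3 (Linear Rate in Finite Time).** Let $q\in[2,\infty]$, let Assumptions 1 and 2 hold, and let $\|x_0-x^\star\|\le R$. Put

$$\kappa=L/\mu,\qquad N_0=\Big\lceil\big(600(43\kappa)^{1/\nu}\big)^{15/16}\Big\rceil.$$

In stage $j=0,1,\dots$, run the grid of Theorem 2 with horizon $N_0$ and radius $2^{-j}R$. Then $x_k$ converges to a minimizer, and

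$$f(x_{jN_0})-f^\star\le LR^p\,2^{-jp}.$$

If $q>p$, then $\sum_{k=0}^\infty\eta_k<\infty$.

*Proof.* Let $d(x)$ be the distance from $x$ to the set of minimizers. We first recall Łojasiewicz's length argument. Assumption 2 says that $\|\nabla f\|\ge c(f-f^\star)^{(p-1)/p}$, where $c^p=\mu(\frac p{p-1})^{p-1}$. Along the gradient flow, while $f>f^\star$,

$$-\frac{d}{dt}(f-f^\star)^{1/p}\ge\frac cp\|\dot x\|.$$

The flow thus has finite length and converges to a minimizer, and $d(x)\le\frac pc(f(x)-f^\star)^{1/p}$. Hence

$$\|\nabla f(x)\|\ge\mu\big(d(x)/\nu\big)^\nu\ge\mu\,d(x)^\nu.$$

Suppose stage $j$ starts with $d\le2^{-j}R$. Apply Theorem 2 with the nearest minimizer. The stage ends with

$$d\le(43\kappa)^{1/\nu}\cdot300\cdot2^{-j}R\,N_0^{-16/15}\le2^{-j-1}R.$$

The rate follows by induction, since $f-f^\star\le Ld^{\,p}$. Each step in stage $j$ has length at most $2^{-j}R$, so the iterates converge. By (9), the grid of stage $j$ is that of stage $0$ multiplied by $2^{-j(1-\nu/(q-1))}$. These factors are summable when $q>1+\nu=p$. ∎

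**Remark 4.** For fixed $p$, the iteration complexity is $O\big(\kappa^{\frac{15}{16(p-1)}}\ln\frac1\epsilon\big)$. The complexity in [4, Theorem 3], which does not require convexity, is $O\big(\kappa^{\frac1{p-1}}\ln\frac1\epsilon\big)$. Restarting the classical bound for normalized gradient descent gives the factor $\kappa^{2/p}$, and ours is smaller for $p>32/17$. Convexity cannot be dropped when $p=2$, since deterministic first-order methods then need $\Omega(\kappa\ln\frac1\epsilon)$ gradients [17]. The condition $q>p$ for a grid of finite duration is the same as the condition in [3] for finite-time convergence of the flow.

### 5.2 Unknown Horizon and Initial Distance

**Theorem 4 (One Grid for All Problems).** Let $q=\infty$ and $0<\beta<16/15$. There are an infinite grid and a constant $C_\beta$, both depending only on $\beta$, with the following property. For every $f$ satisfying Assumption 1 with $\nu=1$ and every $x_0$,

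$$\min_{k\le N}f(x_k)-f^\star\le C_\beta LN^{-\beta}$$

for all $N$ beyond a threshold that depends only on $\beta$ and $\|x_0-x^\star\|$.

*Proof.* Choose an integer $S$ with $S^{16/15-\beta}\ge4$. In stage $j\ge0$, use the grid of Theorem 2 with horizon $S^j$ and radius $2^j$. By (4), the squared distance to $x^\star$ at the start of stage $j$ is at most $\|x_0-x^\star\|^2+4^j/3$. For large $j$ this is at most $4^j$, so the stage ends with objective gap at most

$$18000\,L\,4^jS^{-16j/15}\le18000\,LS^{-\beta j}.$$

If $j$ is the last stage completed within $N$ steps, then $N\le2S^{j+1}$. So $C_\beta=18000(2S)^\beta$ works. ∎

## 6 Conclusion

A predetermined time grid accelerates the Euler discretization of the $q$-RGF on smooth convex functions, for every $q\ge2$. In the normalized case, the method needs only gradient directions and a fixed list of step lengths. The best exponent for $q>2$ remains open, and in particular we do not know whether the silver exponent is attainable. Our argument uses the Euclidean structure and the monotonicity in (3), so it covers neither the signed flow of [4] nor the range $q<2$.

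## Appendix A: Proof of Lemma 3

Let $\Phi(w)=(u+v)^{1/8}/(uv)$. We claim that

$$\Phi(w0)+\Phi(w1)\le\Phi(w).\tag{11}$$

By homogeneity, assume $u+v=1$. Put $\psi(t)=(1+9t/8)/(1+t/8)^8$. By concavity of the eighth root,

$$\frac{\Phi(w0)+\Phi(w1)}{\Phi(w)}=v\,\psi(u)^{1/8}+u\,\psi(v)^{1/8}\le\big(v\,\psi(u)+u\,\psi(v)\big)^{1/8}.$$

Let $Q(t)=16+16t+7t^2$. The binomial theorem gives $(1+t/8)^8\ge Q(t)/16$ for $t\ge0$, so $\psi(t)\le1+t(2-7t)/Q(t)$. Therefore

$$v\,\psi(u)+u\,\psi(v)\le1+uv\Big(\frac{2-7u}{Q(u)}+\frac{2-7v}{Q(v)}\Big)=1-\frac{uv\,(2+301uv)}{Q(u)Q(v)}\le1.$$

This proves (11). Hence the sum of $\Phi$ over the unsplit cells is at most $\Phi(\emptyset)=2^{1/8}$.

An unsplit cell has $M<u+v\le(1+\lambda)M$, so $uv\le(17/16)^2M^2<1.13M^2$. There are fewer gaps than unsplit cells. Summing over unsplit cells,

$$K\le\sum\Big(2+\frac{M^2}{uv}\Big)\le3.26\sum\frac{M^2}{uv}\le3.26\,M^{15/8}\sum\Phi\le4M^{15/8}.\qquad∎$$

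## Appendix B: Proof of Lemma 4

**Step 1: Removing the short intervals.** Iterating (8) gives

$$\Gamma_K^2=\sum\Big(\frac{16}{15}\Big)^{r+1}\frac{\prod_{i=1}^r(b_i-a_i)^2}{\prod_{i=1}^{r+1}(a_i-b_{i-1}+\tau)^2}.\tag{12}$$

The sum runs over all selections of $r\ge0$ intervals $[a_i,b_i]$ of $\mathcal P_M$, listed from left to right, with $b_0=0$ and $a_{r+1}=1$.

Let $\delta=M^{-2}$, so that $\tau=65\delta$. For a short interval $[a,b]\subset[x,y]$, put $U=a-x+\tau$ and $V=y-b+\tau$. Then $U+V\ge y-x+\tau$, so

$$\frac1{U^2V^2}=\frac{(U^{-1}+V^{-1})^2}{(U+V)^2}\le\frac{2(U^{-2}+V^{-2})}{(y-x+\tau)^2}.$$

Summing over the short intervals in $[x,y]$,

$$\sum\frac{(b-a)^2}{U^2}\le\delta\int_0^\infty\frac{dt}{(t+\tau-\delta)^2}=\frac1{64},$$

and the same holds for $V$. Therefore

$$\sum\frac{(b-a)^2}{U^2V^2}\le\frac1{16}\cdot\frac1{(y-x+\tau)^2}.$$

By induction, the corresponding sum over selections of $j$ short intervals in $[x,y]$ is at most $16^{-j}(y-x+\tau)^{-2}$.

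Now fix the gaps selected in (12) and sum over the short intervals. Each stretch $[x,y]$ between consecutive selected gaps or endpoints contributes at most $\omega/(y-x)^2$, where

$$\omega=\sum_{j\ge0}(16/15)^{j+1}16^{-j}=8/7.$$

These stretches have positive length, because the closure of each gap lies in the interior of its cell.

**Step 2: Chains.** A *chain* $c$ is a nonempty finite set of intervals $P_wJ$, listed in increasing order as $(a_1,b_1),\dots,(a_r,b_r)$. Write $|c|=r$, $a(c)=a_1$, $b(c)=b_r$, and

$$W(c)=\prod_{i=1}^r\Big(\frac{b_i-a_i}{a_i-b_{i-1}}\Big)^2,\qquad b_0=0.$$

We have $\pi(\xi)-\pi(\xi')=\frac{\xi-\xi'}{(1+\xi)(1+\xi')}$ and $1-\pi(\xi)=\frac1{1+\xi}$. When these are substituted into the bound of Step 1, all factors $1+\xi$ cancel, leaving

$$\Gamma_K^2\le\omega\Big(1+\sum_c\omega^{|c|}W(c)\Big).\tag{13}$$

The same cancellation gives

$$W(P_wc)=\frac{W(c)}{\big(A+B/a(c)\big)^2\big(D+C\,b(c)\big)^2}.\tag{14}$$

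It also shows that $W$ is invariant under the reflection $\xi\mapsto1/\xi$. This reflection maps $P_wJ$ to $P_{w^*}J$, where $w^*$ is $w$ with the letters $0$ and $1$ exchanged.

Call a chain *primitive* if it contains $J$ or has intervals on both sides of $J$. Removing the longest common prefix of the words writes every chain as $P_wc$ with $c$ primitive. A primitive chain has $a(c)\le1/\lambda$ and $b(c)\ge\lambda$, so

$$W(P_wc)\le\vartheta_wW(c),\qquad b(P_wc)\ge P_w(\lambda),\qquad\vartheta_w\triangleq\big[(A+\lambda B)(D+\lambda C)\big]^{-2}.\tag{15}$$

**Step 3: Two sums over words.** We show that

$$\sum_w\vartheta_w\le2.2,\qquad\sum_w\frac{\vartheta_w}{1+2\lambda P_w(\lambda)}\le0.9.\tag{16}$$

Put $\chi=\lambda^2-1=17/64$. The entries $A,B,C,D$ are polynomials in $\lambda$ with nonnegative coefficients, and $B,C$ have no constant term. Let $\bar A,\bar B,\bar C,\bar D$ be their values at $\lambda=1$, and put $m_1=\bar A+\bar B$ and $m_2=\bar C+\bar D$. Since $\bar A\bar D-\bar B\bar C=1$,

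$$(A+\lambda B)(D+\lambda C)\ge(m_1+\chi\bar B)(m_2+\chi\bar C)\ge m_1m_2+\chi(m_1m_2-1).$$

For $w\ne\emptyset$ we have $m_1m_2\ge2$, so this is at least $(1+\chi/2)m_1m_2$.

By the subtractive Euclidean algorithm, $w\mapsto(m_1,m_2)$ is a bijection onto the coprime pairs of positive integers. The sum of $(m_1m_2)^{-2}$ over these pairs is $\zeta(2)^2/\zeta(4)=5/2$. Thus

$$\sum_{w\ne\emptyset}\vartheta_w\le\tfrac32(1+\chi/2)^{-2}<1.2.$$

As $\vartheta_\emptyset=1$, the first bound in (16) follows.

For the second bound, pair each nonempty $w$ with $w^*$. We have $\vartheta_{w^*}=\vartheta_w$ and $P_w(\lambda)P_{w^*}(\lambda)=P_w(\lambda)/P_w(1/\lambda)\ge1$. Since $\frac1{1+x}+\frac1{1+y}\le1$ for positive $x,y$ with $xy\ge1$, the nonempty words contribute at most $0.6$. The empty word contributes $1/(1+2\lambda^2)<0.3$.

**Step 4: Induction on the depth.** Consider only chains whose words have length less than $j$. Let $X_j$ be the sum of $\omega^{|c|}W(c)$ over these chains, and let $Y_j$ be the sum over the primitive ones. Let

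$$X_j'=\sum_c\frac{\omega^{|c|}W(c)}{1+2\lambda b(c)}=\sum_c\frac{\omega^{|c|}W(c)}{1+2\lambda/a(c)},$$

where the two expressions agree by reflection. By (15) and (16), $X_j\le2.2\,Y_j$ and $X_j'\le0.9\,Y_j$.

A primitive chain $c$ consists of a left part $P_0c^-$, possibly $J$, and a right part $P_1c^+$. Write $b=b(c^-)$, with the conventions $W(\emptyset)=1$ and $b(\emptyset)=0$. By (14), the left part has weight $W(c^-)/(1+\lambda b)^2$.

If $J\in c$, then $c^\pm$ may be empty. The factor belonging to $J$ is

$$\Big(\frac{\lambda-1/\lambda}{1/\lambda-P_0(b)}\Big)^2=\chi^2(1+\lambda b)^2,$$

and the right part contributes $W(c^+)$. Hence $W(c)=\chi^2W(c^-)W(c^+)$.

If $J\notin c$, then both $c^\pm$ are nonempty. With $a=a(c^+)$,

$$\frac{W(c)}{W(c^-)W(c^+)}=\Big(\frac a{(1+\lambda b)(a+\lambda)-b}\Big)^2\le\frac1{(1+\lambda b+\lambda/a)^2}\le\frac1{(1+2\lambda b)(1+2\lambda/a)}.$$

Summing over the two cases,

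$$Y_{j+1}\le\omega\chi^2(1+X_j)^2+(X_j')^2.$$

Here $Y_0=0$ and $\omega\chi^2=289/3584<0.081$. If $Y_j\le\frac14$, then

$$Y_{j+1}\le0.081\cdot1.55^2+0.225^2<\tfrac14.$$

Thus $X_j\le0.55$ for every $j$, and (13) gives $\Gamma_K^2\le\frac87\cdot1.55<\frac{16}9$. ∎
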